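# Stragglers and Spheres: The Shape of Consensus in Common-Noise Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the shape in which a finite swarm reaches consensus in the time-discrete, common-noise Consensus-Based Optimization (CBO) scheme of Herty, Huang and Kouhkouh. Suppose that the stable rank of the noise covariance exceeds an absolute constant and that the time step is below a threshold independent of the Galerkin dimension. Then, almost surely, exactly one of two things happens. Either a single particle is left behind while all the others merge exponentially faster, or all particles become equidistant from the consensus point. We compute the exact decay rate of the swarm variance in each case. For initial laws of full support and large Galerkin dimension, both cases have positive probability, so the consensus rate is a random variable with exactly two values. For large swarms and small time steps, both shapes occur for every non-isotropic covariance.

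**Keywords.** Consensus-Based Optimization, common noise, cluster states, Lyapunov exponents, Hilbert spaces.

## 1. Introduction

Consensus-Based Optimization [3, 17] is a derivative-free method in which particles drift toward a Gibbs-weighted average of their positions. Each particle also receives a noise proportional to its distance from that average. The theory has concentrated on whether the swarm collapses to a point, and on whether this point is close to a global minimizer; see [5, 6] and the references there.

**Finite-particle consensus.** Ha, Jin and Kim [9, 10] analyzed a scheme whose noise is shared by all particles and acts coordinate by coordinate. Differences of particles then solve a linear equation. The swarm remains a diagonal rescaling of its initial configuration, and it contracts at a deterministic rate. For other particle models, upper bounds giving almost-sure consensus are proved in [4, 7]. In the mean-field limit, Gaussian equilibria are known for variants whose noise does not vanish [5].

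**CBO in Hilbert spaces.** Herty, Huang and Kouhkouh [11], building on [13], combine a common trace-class noise with a scalar amplitude, namely the distance $r_n^i$ from particle $i$ to the consensus point. The difference of two particles feels the noise through the factor $r_n^i-r_n^j$. They bound this factor by the distance between the two particles and deduce exponential consensus, uniformly in the Galerkin dimension.

**The present work.** The factor $r_n^i-r_n^j$ depends on the geometry of the swarm, which the noise in turn deforms. We therefore ask: *what does the swarm look like, after magnification, as it reaches consensus?* To our knowledge this question has not been studied. The answer involves two shapes.

- **Straggler.** All particles but one form a cluster that is exponentially smaller than the swarm. The remaining particle carries the fraction $1-1/N$ of the variance.
- **Sphere.** The distances to the consensus point become asymptotically equal, so that to leading order the noise only translates the swarm.

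As the time step $h$ tends to zero, the empirical variance decays in these two cases at the respective rates
$$
2\lambda-\Big(1-\frac2N\Big)^2\sigma^2\mathfrak h\qquad\text{and}\qquad 2\lambda
$$
per unit time. Here $\lambda$ and $\sigma$ are the drift and noise parameters, and $\mathfrak h=1/\mathbb E|Z|^{-2}$ is the harmonic mean of the squared norm of the noise $Z$. The rate guaranteed by [11] is $2\lambda-\sigma^2\mathbb E|Z|^2$.

**Stability analysis.** We show that the limit set of the magnified swarm is invariant under a family of folding maps, which lead to configurations made of two clusters. The smaller cluster is unstable unless it is a single particle, while a two-thirds majority is stable.

Testing a cluster by an infinitesimal splitting is the method of evaporation exponents for coupled oscillators [16], applied with common noise in [8]. In that literature, a configuration with one detached unit is called a solitary state [15]. Our passage from linear to nonlinear stability, and the use of accessibility, follow the average Lyapunov function method [1, 12]. The angular computation in Section 5 follows Khasminskii [14].

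### 1.1. Main Contributions

1. **Classification of the limiting shape.** If the covariance has large stable rank, the straggler and the sphere are the only outcomes (Theorem 4.1). This holds for every $N\ge3$, every finite inverse temperature and every locally Lipschitz objective.
2. **Exact consensus rates.** Each shape determines the almost-sure decay rate of the variance (Theorem 4.5).
3. **Randomness of the rate.** Both shapes have positive probability (Corollary 5.4). For large swarms this needs no rank condition, and it covers the spectrum $\beta_k=k^{-2}$ used in [11].

### 1.2. Organization of the paper

**Section 2** recalls the scheme. **Section 3** treats the stability of two-cluster configurations. **Section 4** proves the classification and computes the rates. **Section 5** shows that both shapes occur. The appendix justifies a Taylor expansion uniformly in the dimension.

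## 2. The Time-Discrete Particle System

Let $H$ be a separable Hilbert space with norm $|\cdot|$. Let $Q$ be a trace-class covariance with orthonormal eigenvectors $\phi_k$ and eigenvalues $\beta_1\ge\beta_2\ge\dots>0$. By rescaling $\sigma$ we assume $\beta_1=1$. Fix $3\le M<\infty$ and put
$$
V=\operatorname{span}\{\phi_1,\dots,\phi_M\},\qquad T=\sum_{k\le M}\beta_k,\qquad T_2=\sum_{k\le M}\beta_k^2 .
$$
The number $T_2$ is the stable rank of $Q$ on $V$, and $1<T_2\le T\le\operatorname{Trace}(Q)$. Let $Z,Z_0,Z_1,\dots$ be independent centered Gaussian vectors in $V$ with covariance $Q|_V$.

**Definition 2.1** (Common-noise CBO [11]). For $i=1,\dots,N$,
$$
X^i_{n+1}=X^i_n-\lambda h\,(X^i_n-\mathfrak m_n)+\sigma\sqrt h\;r_n^i\,Z_n,\qquad r_n^i=|X^i_n-\mathfrak m_n| .
$$
Here $\mathfrak m_n=\sum_j\omega^j_nX^j_n$, and the probability vector $\omega_n$ is proportional to $(e^{-\alpha\mathscr E(X^j_n)})_j$.

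The following assumption is in force throughout.

**Assumption 2.2.**

1. $N\ge3$, $0<\alpha<\infty$, $\sigma>0$, and $\mathscr E$ is locally Lipschitz.
2. $0<\lambda h<1$ and $(1-\lambda h)^2+\sigma^2hT<1$.
3. The initial positions lie in $V$, are almost surely distinct, and are independent of the noise.

Let $\mathcal F_n=\sigma(X_0,Z_0,\dots,Z_{n-1})$. We apply [11, Theorems 3.1 and 3.4] conditionally on $\mathcal F_0$. They state that
$$
\mathbb E\big[|X^i_n-X^j_n|^2\mid\mathcal F_0\big]\le\big((1-\lambda h)^2+\sigma^2hT\big)^n|X^i_0-X^j_0|^2, \tag{2.1}
$$
and that all particles converge almost surely to a common point. Consequently $\omega_n\to\bar\omega:=(1/N,\dots,1/N)$ almost surely.

Set $a=1-\lambda h$, $t=\sigma^2h/a^2$, $\xi_n=\sqrt t\,Z_n$ and $\xi=\sqrt t\,Z$. Since $t<a^{-2}-1$, the parameter $t$ is small whenever $\lambda h$ is. Differences of particles satisfy
$$
X^i_{n+1}-X^j_{n+1}=a\big(X^i_n-X^j_n+(r^i_n-r^j_n)\xi_n\big),\qquad |r^i_n-r^j_n|\le|X^i_n-X^j_n| . \tag{2.2}
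$$
In particular, the particles remain distinct almost surely.

**Definition 2.3** (The two shapes). Let $D_n$ be the diameter of the swarm. We define the events
$$
\mathsf{Str}=\Big\{\exists\, i:\ \limsup_{n\to\infty}\frac1n\log\frac{\max_{j,l\ne i}|X^j_n-X^l_n|}{D_n}<0\Big\},\qquad
\mathsf{Sph}=\Big\{\frac{r^i_n}{r^j_n}\to1\ \ \forall\, i,j\Big\}.
$$
On $\mathsf{Str}$ we have $r^i_n/r^j_n\to N-1$ for $j\ne i$, so the two events are disjoint.

**Lemma 2.4** (Growth of one difference). *Let $\mathfrak h=1/\mathbb E|Z|^{-2}$ and $k_s(x)=\mathbb E|x+\sqrt sZ|^{-2}$. Below, $u$ ranges over the unit vectors of $V$.*

1. *$k_s(u)$ is bounded in $(s,u)$, and it tends to $1$ uniformly in $u$ as $s\to0$.*
2. *There is a continuous function $U$ on $V\setminus\{0\}$ with $U(x)=\log|x|+U(x/|x|)$ and*
$$
\mathbb E\,U(u+\sqrt sZ)-U(u)=\frac{\mathfrak h}2\int_0^sk_r(u)\,dr .
$$
3. *For $s>0$ there are a number $\ell(s)$ and a function $U_s(x)=\log|x|+\psi_s(x/|x|)$, with $\psi_s$ bounded, such that $\mathbb E\,U_s(u+\sqrt sZ)=U_s(u)+\ell(s)$. Moreover,*
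$$
\ell(s)\ge\frac{\mathfrak h}{2T}\log(1+sT)>0,\qquad \ell(s)\sim\frac{\mathfrak hs}2\quad(s\to0).
$$

*Proof.* Since $M\ge3$, the function $|\cdot|^{-2}$ is locally integrable. Its Gaussian convolution $k_1$ is therefore bounded and Lipschitz, and $|y|^2k_1(y)\to1$ as $|y|\to\infty$. Assertion (1) follows from $k_s(x)=s^{-1}k_1(x/\sqrt s)$.

The same identity gives $|k_r(x)-1/(\mathfrak hr)|\le C|x|r^{-3/2}$. Hence the limit
$$
U(x)=\lim_{R\to\infty}\Big(\frac12\log R-\frac{\mathfrak h}2\int_0^Rk_r(x)\,dr\Big)
$$
exists, with error $O(|x|R^{-1/2})$. Scaling and the relation $\mathbb E\,k_r(u+\sqrt sZ)=k_{r+s}(u)$ give (2).

The chain $u\mapsto(u+\sqrt sZ)/|u+\sqrt sZ|$ satisfies Doeblin's condition. Let $\pi_s$ be its invariant law, and define
$$
\ell(s)=\int\mathbb E\log|u+\sqrt sZ|\;\pi_s(du).
$$
Take for $\psi_s$ a bounded solution of the corresponding Poisson equation. Integrating (2) against $\pi_s$ gives $\ell(s)=\frac{\mathfrak h}2\int\!\int_0^sk_r(u)\,dr\,\pi_s(du)$. We conclude by (1) and by Jensen's inequality $k_r(u)\ge1/(1+rT)$. ∎

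We will use repeatedly the following consequence of (1):
$$
\sup_{|u|=1,\ |\vartheta|\le1}\mathbb E\exp\big(2\,\big|\log|u+\vartheta\xi|\big|\big)<\infty . \tag{2.3}
$$

## 3. Stability of Two-Cluster Configurations

Suppose that the weights are uniform, that $k<N/2$ particles occupy one point, and that the others occupy a second point. Let $x$ be the vector from the large cluster to the small one, and let $u=x/|x|$. The two distances to the consensus point differ by $\theta|x|$, where $\theta=1-2k/N$. Let $\eta$ be an infinitesimal difference inside one cluster. Up to the factor $a$, equation (2.2) becomes
$$
x'=x+\theta|x|\xi,\qquad \eta'=\eta\pm\langle u,\eta\rangle\xi , \tag{3.1}
$$
with the sign $+$ in the small cluster and $-$ in the large one.

**Definition 3.1.** A *gauge* is a function $G(x,\eta)=\log(|\eta|/|x|)+\psi(x/|x|,\eta/|\eta|)$ with $\psi$ continuous. Its *drift* is $\mathbb E\,G(x',\eta')-G(x,\eta)$. A number $\theta\in(0,1)$ is called

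- *splitting* if, for the sign $+$, the drift of some gauge has a positive infimum;
- *binding* if, for the sign $-$, the drift of some gauge has a negative supremum.

**Proposition 3.2** (Linear stability).

1. *There is an absolute constant $r_0$ with the following property. If $T_2\ge r_0$, $\theta\in(0,1)$ and $t\le t_0(\theta,\operatorname{Trace}(Q))$, then $\theta$ is splitting. If in addition $\theta\ge1/3$, then $\theta$ is also binding.*
2. *Without any condition on $T_2$, there are $\theta_1<1$ and $t_1>0$, depending only on $\beta_1,\dots,\beta_M$, such that every $\theta\in[\theta_1,1)$ is binding when $t\le t_1$.*

*Proof.* In Steps 1–4, the constants $C$ and those in $O(\cdot)$ are absolute, and $r_0$ is taken as large as needed.

**Step 1.** *(Coordinates.)* Write $\eta=|x|(zu+p)$ with $p\perp u$. Put
$$
\delta=\pm\theta^{-1}-1,\qquad g=p+\delta zu,\qquad s=\theta^2t,\qquad\zeta=\theta\xi=\sqrt sZ .
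$$
Then $x'=|x|(u+\zeta)$ and $\eta'=|x|\big(z(u+\zeta)+p+\delta z\zeta\big)$. The new coordinates are
$$
z'=z+\frac{\langle g,\zeta\rangle+\delta z|\zeta|^2}{|u+\zeta|^2},\qquad
p'=\frac{p+\delta z\zeta-(z'-z)(u+\zeta)}{|u+\zeta|}. \tag{3.2}
$$
With $Z_u=\langle u,Z\rangle$, the coefficients of $\sqrt s$ and of $s$ in (3.2) are
$$
\begin{aligned}
z_1&=\langle g,Z\rangle, & p_1&=\delta zZ-z_1u-Z_up,\\
z_2&=\delta z|Z|^2-2z_1Z_u, & p_2&=-z_2u-z_1Z-Z_u(\delta zZ-z_1u)+\tfrac12(3Z_u^2-|Z|^2)p .
\end{aligned}
$$
We measure $p$ through $b=Q^{1/2}p$, and we set
$$
b_j=Q^{1/2}p_j,\qquad\rho=|b|,\qquad d=|\delta z|,\qquad R=\rho+d .
$$
Recall that $\|Q\|=1$, $\mathbb E|Z|^2=T$ and $\mathbb E|Q^{1/2}Z|^2=T_2$. For every unit vector $v$ we obtain
$$
\begin{gathered}
\mathbb Ez_2=\delta Tz+O(R),\qquad \mathbb Eb_2=-\tfrac T2b+O(Td+R),\\
\big|(\mathbb Ez_1^2)^{1/2}-\rho\big|\le d,\qquad \mathbb E|b_1|^2=T_2d^2+O(R^2),\qquad\mathbb E\langle v,b_1\rangle^2=O(R^2).
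\end{gathered} \tag{3.3}
$$
For a smooth function $F(z,b)$ define
$$
LF=\nabla F\cdot\mathbb E(z_2,b_2)+\tfrac12\mathbb E\,\nabla^2F[(z_1,b_1),(z_1,b_1)],\qquad\Gamma(F)=\mathbb E\big(\nabla F\cdot(z_1,b_1)\big)^2 .
$$
The chain rule reads $L\varphi(F)=\varphi'(F)LF+\frac12\varphi''(F)\Gamma(F)$. From (3.3),
$$
L\rho^2=-T\rho^2+O(TdR+R^2). \tag{3.4}
$$

Each function $G(z,b)$ below is smooth off the origin and differs from $\log|(z,b)|$ by a function homogeneous of degree zero. It is therefore a gauge. By Lemma A.1, its drift is $sLG$ up to an error of order $s^{3/2}$, uniformly in $M$. It remains to bound $LG$ away from zero, with the correct sign.

**Step 2.** *(The large cluster: $-4\le\delta\le-2$.)* This range contains the case of the sign $-$ with $\theta\ge1/3$. For $F=z^2+\kappa^2\rho^2$ with $\kappa\le1$, (3.3) and (3.4) give
$$
LF\le-4Tz^2+\kappa^2T\big(-\rho^2+C|z|\rho+Cz^2\big)+C(z^2+\rho^2).
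$$
For a small absolute $\kappa$, this is at most $(-T/2+C\kappa^{-2})F$. Thus $G=\frac12\log F$ satisfies $LG\le LF/(2F)\le-1$.

**Step 3.** *(The small cluster: $0<\delta\le c_0T$, with $c_0$ chosen below.)* Let
$$
w=\rho^2/T,\qquad S=z^2+8w,\qquad\nu=w/S .
$$
By homogeneity we evaluate everything at $S=1$, where $d\le\delta$. There,
$$
Lw=-\rho^2+O(dR+R^2/T),\qquad\Gamma(w)=O(R^2/T),\qquad\Gamma(z)=\rho^2+O(dR).
$$
It follows that
$$
L(\tfrac12\log S)\ge\delta Tz^2-C(R+R^2). \tag{3.5}
$$
As a function of $(z,w)$, the quotient $\nu$ satisfies $\nu_z=-2zw$, $\nu_w=z^2$ and $\nu_{zz}=8z^2w-2w$ at $S=1$. Its other second derivatives are bounded there. Using $w\le1/8$ and $w\le\rho/\sqrt T$, we find
$$
L\nu=-2\delta Tz^2w+\rho^2(4z^2w-w-z^2)+O\big(dR+R^2/\sqrt T\big)\le-\frac{\rho^2}{16}+Cd^2 . \tag{3.6}
$$
Concavity of the square root then gives
$$
-\frac1TL\sqrt{T\nu+\delta^2}\ge\frac{-L\nu}{2\sqrt{\rho^2+\delta^2}}\ge\frac\rho{32}-C\delta . \tag{3.7}
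$$
Take
$$
G=\tfrac12\log S-K\nu-\frac KT\sqrt{T\nu+\delta^2}.
$$
For a large absolute $K$, (3.5)–(3.7) yield an absolute $C_1$ such that
$$
LG\ge\delta Tz^2+\rho^2-C_1(\delta^2z^2+\delta).
$$
Since $S=1$, we have $\delta=\delta z^2+8\delta\rho^2/T$. With $c_0=1/(16C_1)$ and $T\ge4C_1$, we conclude that
$$
LG\ge\tfrac12(\delta Tz^2+\rho^2)\ge\tfrac T{16}\min(\delta,1).
$$

**Step 4.** *(The small cluster: $\delta\ge c_0T$.)* For $0<\kappa\le1$ let $F_\kappa=(z^2+\kappa^2\rho^2)^{1/2}$. Let $\Pi$ be the projection of $\mathbb R\times V$ onto the orthogonal complement of $(z,\kappa b)$. By (3.3),
$$
LF_\kappa\ge\frac{\delta Tz^2}{F_\kappa}+\frac{\mathbb E|\Pi(z_1,\kappa b_1)|^2}{2F_\kappa}-C(1+\kappa T)R . \tag{3.8}
$$
For $\kappa=1$ this implies
$$
LF_1\ge\frac{T_2d^2-CR^2}{2F_1}-CTR .
$$
From now on let $\kappa=1/(4\delta)$, so that $\kappa=O(1/T)$. We distinguish two cases.

- If $|z|\ge\kappa\rho$, then $d\ge R/5$, and the first term of (3.8) is at least $Td/\sqrt2$.
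- If $|z|<\kappa\rho$, then $d<\rho/4$. The unit vector $(\kappa\rho,-zb/\rho)/F_\kappa$ is orthogonal to $(z,\kappa b)$. Its scalar product with $(z_1,\kappa b_1)$ has $L^2$ norm at least $3\rho/(4\sqrt2)-C\kappa\rho\ge\rho/2$. The second term of (3.8) is therefore at least $\delta\rho/(2\sqrt2)$.

In both cases $LF_\kappa\ge c_1TR$ for an absolute $c_1>0$. Put $F=F_1+KF_\kappa$ with $K\ge1$, and $G=\log F$. Since $\Gamma(F)\le CK^2R^2$ and $F\ge F_1$,
$$
F\,LG\ge(Kc_1-C)TR+\frac{T_2d^2-CK^2R^2}{2F_1}.
$$
Fix $K$ with $Kc_1-C\ge2$, and require $T_2\ge2CK^2$. From $R^2\le2d^2+2\rho^2$ and $\rho^2\le RF_1$ we get $F\,LG\ge TR$. As $\delta\ge1$, we have $F\le(1+K)R$, and so $LG\ge T/(1+K)$. This proves (1).

**Step 5.** *(Arbitrary covariance.)* Take the sign $-$ and let $y=\langle u,\eta/|\eta|\rangle$. The quantity $y'^2$ is bounded, and it is smooth in $\xi$ near the origin. Hence
$$
\mathbb E\,y'^2=y^2+tJ+o(t)
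$$
uniformly, where $J$ is continuous in $(u,\eta/|\eta|,\theta)$ for $\theta\in[0,1]$.

If $\theta=1$ and $y^2=1$, the vectors $x'$ and $\eta'$ are parallel to $u+\xi$ and $u-\xi$. Then $1-y'^2=4(|\xi|^2-\langle u,\xi\rangle^2)+O(|\xi|^3)$, so $J\le-4(T-1)<0$.

By Lemma 2.4, the gauge $U(\eta)-U(x)+\kappa y^2$ has drift
$$
t\Big(\frac{\mathfrak h}2(y^2-\theta^2)+\kappa J\Big)+o(t).
$$
At $\theta=1$, the compact set $\{J\ge0\}$ does not meet $\{y^2=1\}$. For small $\kappa>0$ the coefficient of $t$ is therefore negative everywhere. By compactness this persists for $\theta$ near $1$, which proves (2). ∎

We return to the particle system. Fix a nonempty set $I\subset\{1,\dots,N\}$ with $|I|<N/2$, and indices $i_0\in I$, $j_0\notin I$. Put $\theta=1-2|I|/N$, $x_n=X_n^{i_0}-X_n^{j_0}$ and $u_n=x_n/|x_n|$. The relative widths of the two groups are
$$
A_n=\max_{i\in I}\frac{|X_n^i-X_n^{i_0}|}{|x_n|},\qquad B_n=\max_{j\notin I}\frac{|X_n^j-X_n^{j_0}|}{|x_n|},\qquad W_n=\max(A_n,B_n).
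$$
Given $\varepsilon>0$, let $\tau_m$ be the first $n\ge m$ with $W_n>\varepsilon$ or $|\omega_n-\bar\omega|>\varepsilon$.

**Lemma 3.3** (Nonlinear stability). *The following holds for all sufficiently small $\varepsilon$.*

1. *If $|I|\ge2$ and $\theta$ is splitting, then $\tau_m<\infty$ almost surely for every $m$.*
2. *If $\theta$ is binding, there are $c,q,C>0$ such that, for all $m$ and $\kappa>0$, the event*
$$
E_m(\kappa)=\{B_n\le\kappa e^{-c(n-m)}\text{ for all finite }n\in[m,\tau_m]\}
$$
*satisfies $\mathbb P(E_m(\kappa)\mid\mathcal F_m)\ge1-C(B_m/\kappa)^q$.*

*Proof.* Let $\eta_n=X^i_n-X^l_n$, where $i\ne l$ belong to the same group. By (2.2),
$$
x_{n+1}=a(x_n+\theta_n|x_n|\xi_n),\qquad\eta_{n+1}=a(\eta_n+\langle\tilde u_n,\eta_n\rangle\xi_n), \tag{3.9}
$$
where
$$
\theta_n=\frac{r^{i_0}_n-r^{j_0}_n}{|x_n|},\qquad\tilde u_n=\frac{X^i_n+X^l_n-2\mathfrak m_n}{r^i_n+r^l_n}.
$$
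For $m\le n<\tau_m$ we have $\theta_n=\theta+O(\varepsilon)$ and $\tilde u_n=\pm u_n+O(\varepsilon)$, with the signs of (3.1).

Let $G$ be a gauge. By (2.3), the function
$$
(u,v,\vartheta_1,\vartheta_2)\mapsto\mathbb E\,G(u+\vartheta_1\xi,v+\vartheta_2\xi)-G(u,v)
$$
is continuous on the compact set $|u|=|v|=1$, $|\vartheta_1|,|\vartheta_2|\le1$. For small $\varepsilon$, the conditional mean increments of $G_n=G(x_n,\eta_n)$ before $\tau_m$ are therefore at least $2c$ in case (1), and at most $-2c$ in case (2), for some $c>0$. The increments also have uniformly bounded conditional exponential moments.

In case (1), the strong law for martingale differences gives $G_n\to\infty$ on $\{\tau_m=\infty\}$. This contradicts $A_n\le\varepsilon$.

In case (2), for small $q$, the process $\exp(qG_n+qc(n-m))$ stopped at $\tau_m$ is a positive supermartingale. Apply the maximal inequality to each of the differences $X^j_n-X^{j_0}_n$ with $j\notin I$, $j\ne j_0$. ∎

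## 4. Emergence of a Straggler or a Sphere

**Theorem 4.1** (Shape of consensus). *Let $T_2\ge r_0$, where $r_0$ is the absolute constant of Proposition 3.2. There is $\gamma_0>0$, depending only on $N$ and $\operatorname{Trace}(Q)$, such that $\lambda h\le\gamma_0$ implies*
$$
\mathbb P(\mathsf{Str})+\mathbb P(\mathsf{Sph})=1 .
$$

The rank condition involves neither $N$ nor the objective. For instance, it holds for $\beta_k=\min\{1,(k_0/k)^2\}$ whenever $M\ge k_0\ge r_0$ are integers.

The *shape* of a non-constant element of $V^N$ is obtained by subtracting its mean and dividing by its norm. Shapes form the compact set
$$
\mathcal K=\Big\{y\in V^N:\ \sum_iy^i=0,\ \sum_i|y^i|^2=1\Big\}.
$$
We call the numbers $|y^i|$ the *radii* of $y$. We use three subsets of $\mathcal K$.

- $\mathcal S$ is the set of shapes whose radii are all equal.
- $\mathcal C_I$ is the set of shapes that are constant on $I$ and on its complement. It is contained in $\mathcal S$ if $|I|=N/2$, and disjoint from $\mathcal S$ otherwise.
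- $\mathcal L$ is the random set of limit points of the shapes $Y_n$ of the swarm.

Since $\omega_n\to\bar\omega$, the inclusion $\mathcal L\subset\mathcal S$ implies $\mathsf{Sph}$. For $v\in V$, let $\Psi_v(y)$ be the shape of $(y^i+|y^i|v)_i$, provided these points do not all coincide.

**Lemma 4.2** (Invariance). *Almost surely, $\Psi_v(y)\in\mathcal L$ for all $y\in\mathcal L$ and $v\in V$ for which $\Psi_v(y)$ is defined.*

*Proof.* Let $O$ and $O'$ be nonempty sets from countable bases of $\mathcal K$ and $V$. By the conditional Borel–Cantelli lemma, if $Y_n\in O$ infinitely often, then almost surely $(Y_n,\xi_n)\in O\times O'$ infinitely often. Hence every point of $\mathcal L\times V$ is a limit point of $(Y_n,\xi_n)$. By (2.2), $Y_{n+1}$ is the shape of
$$
\Big(Y^i_n+\Big|Y^i_n-\sum_j\omega^j_nY^j_n\Big|\,\xi_n\Big)_i .
$$
The claim follows by continuity, since $\omega_n\to\bar\omega$. ∎

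**Lemma 4.3** (Folding). *Almost surely, the following holds for every $y\in\mathcal L$.*

1. *If $y\notin\mathcal S$ has at least three distinct points, then $\mathcal L$ meets some $\mathcal C_J$ with $1\le|J|\le N/3$.*
2. *Let $|I|<N/2$. If $y$ is constant on the complement of $I$ but not on $I$, then $\mathcal L$ meets some $\mathcal C_J$ with $\emptyset\ne J\subsetneq I$.*

*Proof.* For non-constant $w\in\mathbb R^N$, write $[w]$ for the shape of $(w_i\phi_1)_i$. We use only that $\mathcal L$ is closed and invariant.

**Step 1.** *(Separating radii.)* Suppose that the radii of $y$ take exactly two values, and that $y^i\ne y^j$ have the same radius $r$. Then $r$ differs from the mean radius $\bar r$. Before normalization, the points of $\Psi_v(y)$ are $y^l+(|y^l|-\bar r)v$. The squared norms of points $i$ and $j$ now differ by $2(r-\bar r)\langle y^i-y^j,v\rangle$. Taking $v$ to be a small multiple of $y^i-y^j$ separates these two radii and preserves all strict inequalities between radii.

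**Step 2.** *(Aligning.)* If $y\in\mathcal L\setminus\mathcal S$, then $[(|y^i|)_i]=\lim_{K\to\infty}\Psi_{K\phi_1}(y)$ belongs to $\mathcal L$.

**Step 3.** *(Isolating an extreme group.)* Let $[w]\in\mathcal L$, and let $J$ be the set where $w$ is maximal. We claim that $\mathcal L$ meets $\mathcal C_J$.

The map $\Psi_{\phi_1}$ acts by $w\mapsto(w-\bar w)_+$, where $\bar w$ is the mean. This operation preserves $J$. After one iteration $w\ge0$, so each further iteration multiplies $\max w$ by at most $1-1/N$. On the other hand, the gap between $\max w$ and the largest value outside $J$ does not change as long as the latter remains positive. Hence all values outside $J$ vanish after finitely many iterations, and the claim follows. Using $\Psi_{-\phi_1}$, the same holds for the set where $w$ is minimal.

**Step 4.** *(Proof of (1).)* By Steps 1 and 2, $\mathcal L$ contains some $[w]$ with $\bar w=0$ and at least three distinct values. Let $J_1$ and $J_2$ be the sets where $w$ equals $w^+:=\max w$ and $-w^-:=\min w$, respectively. Define
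$$
w'_i=w_i/w^+\ \text{ if }w_i\ge0,\qquad w'_i=|w_i|/w^-\ \text{ if }w_i<0 .
$$
This vector is non-constant, and it is maximal exactly on $J_1\cup J_2$. If $w^+\ne w^-$, the choice $v=\frac{w^-+w^+}{w^--w^+}\phi_1$ gives $\Psi_v[w]=[\pm w']$. If $w^+=w^-$, Step 2 gives $[w']\in\mathcal L$.

Let $J_3$ be the set where $w'$ is minimal. By Step 3, $\mathcal L$ meets $\mathcal C_{J_1}$, $\mathcal C_{J_2}$ and $\mathcal C_{J_3}$. The three index sets are disjoint, so one of them has at most $N/3$ elements.

**Step 5.** *(Proof of (2).)* For $j\notin I$ we have $\sum_{i\in I}y^i=-(N-|I|)y^j$. Hence $\max_{i\in I}|y^i|>|y^j|$, and the set $J$ of indices of maximal radius lies in $I$. If $J=I$, the radii take exactly two values, and Step 1 makes $J$ a proper subset of $I$. Now apply Steps 2 and 3. ∎

The next lemma shows that the swarm cannot always leave an unstable two-cluster configuration by one large jump.

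**Lemma 4.4** (Escape). *Let $2\le|I|<N/2$, and suppose that $\theta=1-2|I|/N$ is splitting. Almost surely, if $\mathcal L$ meets $\mathcal C_I$, then $\mathcal L\setminus\mathcal S$ contains a shape with at least three distinct points.*

*Proof.* Let $\chi_n=|u_n+\theta_n\xi_n|$. For small $\varepsilon$ there is $K\ge2$ such that, whenever $W_n\le\varepsilon$ and $|\omega_n-\bar\omega|\le\varepsilon$,
$$
W_{n+1}\le KW_n\max(1,\chi_n^{-1}),\qquad\text{and}\qquad W_{n+1}\ge\frac{W_n}{K\chi_n}\ \text{ if }\chi_n\le\frac1K . \tag{4.1}
$$
The first bound follows from (3.9) and $|\xi_n|\le(1+\chi_n)/\theta_n$. For the second, note that for small $\chi_n$ the map $\eta\mapsto\eta+\langle\tilde u_n,\eta\rangle\xi_n$ is close to $\eta\mapsto\eta\mp\theta^{-1}\langle u_n,\eta\rangle u_n$. The singular values of the latter are $1$ and $|1\mp\theta^{-1}|>0$.

Fix $0<\kappa<\varepsilon/K$, and let $\mathcal J=[\kappa/(2K),K\kappa]$. Consider the times at which $W_n<\kappa/(2K)$ and $|\omega_n-\bar\omega|\le\varepsilon$. At these times, (4.1) gives
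$$
W_{n+1}>K\kappa\ \Longrightarrow\ \chi_n<\frac{W_n}\kappa,\qquad\qquad\frac{W_n}\kappa\le\chi_n\le\frac{2W_n}\kappa\ \Longrightarrow\ W_{n+1}\in\mathcal J .
$$
The conditional density of $u_n+\theta_n\xi_n$ is bounded above and below on the unit ball. Both conditions on $\chi_n$ therefore have conditional probability comparable to $(W_n/\kappa)^M$. By the conditional Borel–Cantelli lemma, infinitely many upward jumps over $\mathcal J$ force infinitely many visits to $\mathcal J$.

If $\mathcal L$ meets $\mathcal C_I$, then $\liminf W_n=0$. By Lemma 3.3(1), $W_n>\varepsilon$ infinitely often. It follows that $W_n\in\mathcal J$ infinitely often. For small $\kappa$, a limit shape along these times has at least three distinct points, and it is too close to $\mathcal C_I$ to lie in $\mathcal S$. ∎

*Proof of Theorem 4.1.* Choose $\gamma_0$ so that Proposition 3.2(1) applies to all $\theta=1-2k/N$ with $1\le k<N/2$. Assume that $\mathcal L\not\subset\mathcal S$. We show that $\mathsf{Str}$ occurs almost surely.

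**Step 1.** *(A small cluster.)* Take $y\in\mathcal L\setminus\mathcal S$. If $y$ has at least three distinct points, apply Lemma 4.3(1). Otherwise $y\in\mathcal C_I$ with $|I|<N/2$. In that case either $|I|=1\le N/3$, or Lemmas 4.4 and 4.3(1) apply in turn. Thus $\mathcal L$ always meets some $\mathcal C_I$ with $1\le|I|\le N/3$.

**Step 2.** *(The majority stays together.)* Fix a deterministic $I$ with $1\le|I|\le N/3$, so that $\theta\ge1/3$ is binding. Fix a rational $\kappa\in(0,\varepsilon)$. On the event that $\mathcal L$ meets $\mathcal C_I$, we have $\liminf B_m=0$. By Lemma 3.3(2), for every $l$,
$$
\limsup_{m\to\infty}\mathbb P\Big(\bigcup_{j\ge l}E_j(\kappa)\ \Big|\ \mathcal F_m\Big)=1 .
$$
By Lévy's zero–one law, $E_m(\kappa)$ then occurs for infinitely many $m$. For large $m$, the weights never leave the $\varepsilon$-neighborhood of $\bar\omega$ after time $m$.

**Step 3.** *(The minority is one particle.)* Among the sets provided by Step 1, take $I$ of minimal size, and suppose that $|I|\ge2$. By Lemma 3.3(1), each $\tau_m$ is finite. Step 2 therefore gives arbitrarily large times $n=\tau_m$ with $B_n\le\kappa$ and $A_n>\varepsilon$.

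At these times the majority has diameter at most $2\kappa D_n$, while the group $I$ has diameter at least $\varepsilon D_n/(1+4\varepsilon)$. Letting $\kappa\to0$, we obtain a shape in $\mathcal L$ that is constant on the complement of $I$ but not on $I$. Lemma 4.3(2) then contradicts the minimality of $I$.

Hence $|I|=1$ and $W_n=B_n$. For a large $m$ such that $E_m(\kappa)$ occurs, we must have $\tau_m=\infty$. Thus $B_n$ decays exponentially, and $\mathsf{Str}$ holds. ∎

The rates require no condition beyond Assumption 2.2.

**Theorem 4.5** (Exact variance decay). *Let $V_n^{\mathrm{emp}}=\frac1N\sum_i(r^i_n)^2$. Almost surely,*
$$
\lim_{n\to\infty}\frac1{2n}\log V_n^{\mathrm{emp}}=
\begin{cases}
\log(1-\lambda h)+\ell\big((1-2/N)^2t\big)&\text{on }\mathsf{Str},\\
\log(1-\lambda h)&\text{on }\mathsf{Sph}.
\end{cases}
$$

By Lemma 2.4(3), the two values are distinct, and as $h\to0$ they give the rates stated in the introduction.

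*Proof.* Since $D_n^2/(4N)\le V_n^{\mathrm{emp}}\le D_n^2$, it suffices to study $D_n$.

Take $I=\{i\}$, $\theta=1-2/N$ and $s=\theta^2t$. If particle $i$ is the straggler, then $D_n/|x_n|\to1$, and $\theta_n\to\theta$ in (3.9). By (2.3), the increments of $U_s(x_n)$ have bounded conditional second moments. The law of $\vartheta\xi$ is continuous in total variation at $\vartheta=\theta$, so the conditional means of these increments tend to $\log a+\ell(s)$. The strong law for martingale differences gives the first case.

On $\mathsf{Sph}$, the quantity $\varepsilon_n=\max_{i,j}|r^i_n-r^j_n|/D_n\le1$ tends to zero. Apply (2.2) to a pair realizing the diameter, and then to all pairs. This gives
$$
|u+\vartheta\xi_n|\le\frac{D_{n+1}}{aD_n}\le1+\varepsilon_n|\xi_n|
$$
for some $\mathcal F_n$-measurable $u$ and $\vartheta$ with $|u|=1$ and $|\vartheta|\le\varepsilon_n$. By (2.3), the increments of $\log D_n$ have bounded conditional second moments, and their conditional means tend to $\log a$. The same strong law gives the second case. ∎

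## 5. Coexistence of the Two Shapes

In this section the law of $(X_0^1,\dots,X_0^N)$ has full support in $V^N$. This holds, for example, for independent nondegenerate Gaussian initial positions.

**Theorem 5.1** (Stragglers occur). *If $1-2/N$ is binding, then $\mathbb P(\mathsf{Str})>0$.*

*Proof.* Take $I=\{1\}$, and let $\varepsilon$ be as in Lemma 3.3. Consider the nonempty open set of initial data with $\max_i|X^i_0|<\mu$ and $B_0<\mu$. By (2.1), the expected total path length of the particles is $O(\mu)$. For small $\mu$, Markov's inequality and the continuity of $\mathscr E$ show that $\sup_n|\omega_n-\bar\omega|\le\varepsilon$ with conditional probability at least $3/4$. By Lemma 3.3(2), the event $E_0(\varepsilon/2)$ also has conditional probability at least $3/4$. On the intersection, $\tau_0=\infty$ and $\mathsf{Str}$ holds. ∎

We now linearize around a sphere. Let $P$ be the orthogonal projection onto $\mathbb R^N_0=\{w:\sum_iw_i=0\}$. For unit vectors $u^1,\dots,u^N\in V$ with sum zero, define
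$$
\mathcal A(\xi)w=w+P\big(\langle u^i,\xi\rangle w_i\big)_i,\qquad w\in\mathbb R^N_0 .
$$
We call $(u^i)_i$ *stable* if there are $q,\varrho\in(0,1)$ and a function $\Phi$ on $\mathbb R_0^N$ such that
$$
\mathbb E\,\Phi(\mathcal A(\xi)w)\le\varrho\,\Phi(w)\qquad\text{for all }w,
$$
where $\Phi$ is positive off the origin, positively homogeneous of degree $q$, and $q$-Hölder.

**Lemma 5.2.** *If a stable family exists, then $\mathbb P(\mathsf{Sph})>0$.*

*Proof.* Let $\bar X_n$ be the arithmetic mean of the particles. For $0<\mu<\kappa/2<1/4$, put
$$
y^i_n=\frac{X^i_n-\bar X_n}{\mu a^n},\qquad w_n=P\big(|y^i_n|\big)_i .
$$
Let $\tau$ be the first time at which $|\bar X_n|>1$ or $\max_i|y^i_n-u^i|>\kappa$. For $n<\tau$, the local Lipschitz property of $\mathscr E$ gives $|\omega_n-\bar\omega|\le C\mu a^n$. Consequently,
$$
y^i_{n+1}=y^i_n+\big(w_{n,i}+O(\mu a^n)\big)\xi_n,\qquad|\bar X_{n+1}-\bar X_n|\le C\mu a^n(1+|\xi_n|). \tag{5.1}
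$$
Expanding the norms and using $|w_n|\le C\kappa$, we obtain
$$
|w_{n+1}-\mathcal A(\xi_n)w_n|\le C(\kappa|w_n|+\mu a^n)(1+|\xi_n|^2).
$$
These constants do not depend on $\mu$ or $\kappa$. By Hölder continuity, we can fix $\kappa$ so small that
$$
\mathbb E[\Phi(w_{n+1})\mid\mathcal F_n]\le\tfrac{1+\varrho}2\Phi(w_n)+C(\mu a^n)^q\qquad\text{on }\{n<\tau\}.
$$

Start from the nonempty open set where $|\bar X_0|<\mu$ and $\max_i|y^i_0-u^i|<\mu$. Summing the last inequality gives $\mathbb E[\sum_{n<\tau}|w_n|^q\mid\mathcal F_0]\le C\mu^q$. By (5.1), the path length $\Lambda$ of $(\bar X_n,y_n)$ up to time $\tau$ satisfies $\mathbb E[\Lambda^q\mid\mathcal F_0]\le C\mu^q$. For small $\mu$, we thus have $\Lambda<\kappa/2$ with conditional probability at least $1/2$. On that event $\tau=\infty$ and $w_n\to0$, so $\mathsf{Sph}$ holds. ∎

**Theorem 5.3** (Spheres occur). *We have $\mathbb P(\mathsf{Sph})>0$ in each of the following cases.*

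1. *$\beta_{M-1}$ is smaller than a positive constant depending only on $N$ and $t$.*
2. *$\beta_M<1$, $N\ge N_2$ and $t\le t_2$, where $N_2$ and $t_2>0$ depend only on $\beta_M$.*

*Proof.* In each case we construct a stable family.

**Step 1.** *(Using the high modes.)* Let $\gamma=\kappa(1,\dots,1,1-N)$ with $\kappa>0$ small. The numbers $(1-\gamma_i^2)^{1/2}$ are the side lengths of a closed planar polygon. Hence there are unit vectors $u^i=\gamma_i\phi_1+v^i$ with sum zero, where $v^i\in\operatorname{span}\{\phi_{M-1},\phi_M\}$.

The map $w\mapsto P(\gamma_iw_i)_i$ is symmetric on $\mathbb R^N_0$, with the nonzero eigenvalues $\kappa$ and $(2-N)\kappa$. Let $w_{(k)}$ be the coordinates of $w$ in an orthonormal eigenbasis, and put $\Phi(w)=\sum_k|w_{(k)}|^{1/2}$.

If the vectors $v^i$ are omitted from $\mathcal A(\xi)$, each coordinate is multiplied by $1+\vartheta\langle\phi_1,\xi\rangle$, where $\vartheta$ is its eigenvalue. For small $\kappa$,
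$$
\mathbb E|1+\vartheta\langle\phi_1,\xi\rangle|^{1/2}=1-\vartheta^2t/8+o(\vartheta^2)<1 .
$$
Restoring the vectors $v^i$ changes $\mathbb E\,\Phi(\mathcal A(\xi)w)$ by at most $C_N(t\beta_{M-1})^{1/4}\Phi(w)$. This proves (1).

**Step 2.** *(Using a triangle.)* Identify $\operatorname{span}\{\phi_1,\phi_M\}$ with $\mathbb C$, and let $\zeta\in\mathbb C$ be the projection of $\xi$. Divide the indices into three groups whose sizes differ by at most one. For large $N$, we can assign a unit vector $u_j\in\mathbb C$ to group $j$ so that the sum over all indices vanishes and $u_j\to e^{2\pi\mathrm ij/3}$ as $N\to\infty$.

Decompose $w$ into its three group means and its deviations $f_j$ from these means. Under $\mathcal A(\xi)$, the vector $f_j$ is multiplied by $1+\langle u_j,\xi\rangle$. The group means can be written as $\operatorname{Re}(ze^{-2\pi\mathrm ij/3})$ with $z\in\mathbb C$, plus a common constant determined by $\sum_iw_i=0$. They evolve by $z'=z+\mathcal B_N(z,\zeta)$, where $\mathcal B_N$ is real bilinear. The identity $2\operatorname{Re}A\operatorname{Re}B=\operatorname{Re}(AB)+\operatorname{Re}(A\bar B)$ shows that
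$$
\mathcal B_N(z,\zeta)\to\tfrac12\bar z\bar\zeta\qquad(N\to\infty).
$$

**Step 3.** *(The exponent of the triangle.)* For the limiting map, write $z=|z|e^{\mathrm i\varphi}$, so that $z'=z(1+\frac12e^{-2\mathrm i\varphi}\bar\zeta)$. Put
$$
\bar v=\tfrac18(1+\beta_M),\qquad v(\varphi)=\bar v-\tfrac18(1-\beta_M)\cos4\varphi>0 .
$$
Expand $\log(z'/z)$ to second order. To first order in $t$, the increment of $\log|z|$ has mean $t(v-\bar v)$. The increment of $\varphi$ has mean $tv'/4$ and variance $tv$. The equation
$$
v-\bar v+\tfrac12\sqrt v\,(\sqrt v\,\psi')'=\gamma_*,\qquad\gamma_*:=\frac{\int_0^{2\pi}(v-\bar v)v^{-1/2}\,d\varphi}{\int_0^{2\pi}v^{-1/2}\,d\varphi},
$$
has a smooth periodic solution $\psi$. The numerator of $\gamma_*$ equals $\int_0^{2\pi}(v-\bar v)(v^{-1/2}-\bar v^{-1/2})\,d\varphi$. Since $v$ is not constant, $\gamma_*<0$.

For $\Phi_0(z)=|z|^qe^{q\psi(\varphi)}$, Taylor's formula gives
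$$
\mathbb E\,\Phi_0(z')=\Phi_0(z)\big(1+t(q\gamma_*+O(q^2))+o(t)\big).
$$
Fix $q\in(0,1)$ so that the coefficient of $t$ is uniformly negative. This coefficient depends continuously on the bilinear map, and the remainder is uniform over bounded sets of such maps. The contraction therefore holds for all $N\ge N_2$ and $t\le t_2$. Finally,
$$
\mathbb E|1+\langle u_j,\xi\rangle|^q\le1-\tfrac12q(1-q)\beta_Mt+o(t).
$$
After decreasing $t_2$, the function $\Phi=\Phi_0(z)+\sum_j|f_j|^q$ shows that the family is stable. ∎

**Corollary 5.4** (The consensus rate is random).

1. *Suppose that $\sum_{k\ge1}\beta_k^2>r_0$, $\lambda h\le\gamma_0$ and $(1-\lambda h)^2+\sigma^2h\operatorname{Trace}(Q)<1$. For all sufficiently large $M$, the limit $\lim_n\frac1n\log V^{\mathrm{emp}}_n$ exists almost surely. It takes exactly two values, each with positive probability.*
2. *Suppose that $Q|_V$ is not a multiple of the identity. If $N$ is large and $\lambda h$ is small, in terms of $Q|_V$ only, then both $\mathsf{Str}$ and $\mathsf{Sph}$ have positive probability. In particular, $\frac1n\log V^{\mathrm{emp}}_n$ has no deterministic limit.*

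*Proof.* For (1), note that $T_2\ge r_0$ for large $M$ and that $\beta_{M-1}\to0$. Since $1-2/N\ge1/3$, this number is binding by Proposition 3.2(1). Combine Theorems 4.1, 4.5, 5.1 and 5.3(1). For (2), combine Proposition 3.2(2) with Theorems 4.5, 5.1 and 5.3(2). ∎

## 6. Conclusion

A common noise with scalar amplitude organizes the swarm while it contracts. When the covariance has large stable rank, the swarm either leaves exactly one particle behind or arranges itself on a sphere. In the first case, the noise slows consensus by an amount governed by the harmonic mean $\mathfrak h$. In the second, it has no effect on the rate. Neither rate depends on the objective or on the inverse temperature.

Three questions remain open. We have not computed $r_0$, and for $\beta_k=k^{-2}$ we prove that both shapes occur but do not exclude others. Our arguments also give no useful estimate of the two probabilities, or of the time needed to approach either shape. Finally, the case $\alpha=\infty$ needs a separate analysis, because the weights then do not become uniform.

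## Appendix A. A Dimension-Free Expansion

We use the Carbery–Wright inequality [2, Theorem 8] in the following form. If $\mathcal P$ is a nonzero real polynomial of degree at most $6$ in finitely many independent Gaussian variables, then
$$
\mathbb P\big(|\mathcal P|\le\kappa\,\mathbb E|\mathcal P|\big)\le C\kappa^{1/6}\qquad(\kappa>0),
$$
with $C$ absolute.

**Lemma A.1.** *Let $G$ be one of the functions in Steps 2–4 of the proof of Proposition 3.2. There are $C$ and $s_0>0$, depending only on $\delta$ and $\operatorname{Trace}(Q)$, such that*
$$
|\mathbb E\,G(z',b')-G(z,b)-s\,LG(z,b)|\le Cs^{3/2}\qquad(s\le s_0).
$$

*Proof.* All constants in this proof depend only on $\delta$ and $\operatorname{Trace}(Q)$. By homogeneity we assume $z^2+\rho^2=1$. Then each moment of $\Xi=1+|Z|+|z_1|$ is bounded.

**Step 1.** *(Small increments.)* Apply $Q^{1/2}$ to the second formula of (3.2). This expresses $(z',b')$ as a smooth function of the pair $(\zeta,\langle g,\zeta\rangle)\in V\times\mathbb R$, with bounded derivatives near the origin. Moreover, $G$ is a smooth function of $(z^2,|b|^2)$, so its first three derivatives are bounded on $\{1/2\le|(z,b)|\le2\}$. On the event $\{\sqrt s\,\Xi\le c\}$, with $c$ small, the second-order expansion of $G(z',b')$ in $\sqrt s$ therefore has remainder at most $Cs^{3/2}\Xi^3$. The Taylor polynomial is bounded in $L^2$, and its expectation is $G+sLG$.

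**Step 2.** *(Large increments.)* The complementary event has probability at most $Cs^3$. By the Cauchy–Schwarz inequality, it suffices to bound $\log|(z',b')|$ in $L^2$. By (3.2), both
$$
|u+\zeta|^2\qquad\text{and}\qquad|u+\zeta|^6\,(z'^2+|b'|^2)
$$
are nonnegative polynomials in $Z$ of degree at most $6$. Their means are bounded above by the moment bounds on $\Xi$. For small $s$, Step 1 shows that their means are also bounded below. The Markov and Carbery–Wright inequalities then bound the logarithms of both polynomials in $L^2$, which completes the proof. ∎

## References

[1] M. Benaïm and S. J. Schreiber, *Persistence and extinction for stochastic ecological models with internal and external variables*, J. Math. Biol. 79 (2019); arXiv:1808.07888.

[2] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001), 233–248.

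[3] J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse, *An analytical framework for consensus-based global optimization method*, Math. Models Methods Appl. Sci. 28 (2018), 1037–1066.

[4] Y.-P. Choi, S. Lee and S. Song, *A modified Consensus-Based Optimization model: consensus formation and uniform-in-time propagation of chaos*, arXiv:2511.19116 (2025).

[5] M. Fornasier, H. Huang, J. Klemenc and G. Malaspina, *From Consensus-Based Optimization to Evolution Strategies: Proof of Global Convergence*, arXiv:2602.11677 (2026).

[6] M. Fornasier, T. Klock and K. Riedl, *Consensus-based optimization methods converge globally*, SIAM J. Optim. 34 (2024), 2973–3004.

[7] N. Gerber, F. Hoffmann, D. Kim and U. Vaes, *Uniform-in-time propagation of chaos for Consensus-Based Optimization*, arXiv:2505.08669 (2025).

[8] C. C. Gong, C. Zheng, R. Toenjes and A. Pikovsky, *Repulsively coupled Kuramoto–Sakaguchi phase oscillators ensemble subject to common noise*, Chaos 29 (2019); arXiv:1812.05883.

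[9] S.-Y. Ha, S. Jin and D. Kim, *Convergence of a first-order consensus-based global optimization algorithm*, Math. Models Methods Appl. Sci. 30 (2020), 2417–2444.

[10] S.-Y. Ha, S. Jin and D. Kim, *Convergence and error estimates for time-discrete consensus-based optimization algorithms*, Numer. Math. 147 (2021), 255–282.

[11] M. Herty, H. Huang and H. Kouhkouh, *Convergence of time-discrete finite-particle consensus-based optimization in Hilbert spaces*, arXiv:2608.23066 (2026).

[12] J. Hofbauer, *A general cooperation theorem for hypercycles*, Monatsh. Math. 91 (1981), 233–240.

[13] H. Huang and H. Kouhkouh, *A derivative-free particle method for optimization in Hilbert spaces*, arXiv:2605.31565 (2026).

[14] R. Z. Khasminskii, *Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems*, Theory Probab. Appl. 12 (1967), 144–147.

[15] Y. Maistrenko, B. Penkovsky and M. Rosenblum, *Solitary state at the edge of synchrony in ensembles with attractive and repulsive interactions*, Phys. Rev. E 89 (2014), 060901.

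[16] A. Pikovsky, O. Popovych and Y. Maistrenko, *Resolving clusters in chaotic ensembles of globally coupled identical oscillators*, Phys. Rev. Lett. 87 (2001), 044102.

[17] R. Pinnau, C. Totzeck, O. Tse and S. Martin, *A consensus-based model for global optimization and its mean-field limit*, Math. Models Methods Appl. Sci. 27 (2017), 183–204.
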